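# Finite-Time Large Deviation Bounds with the Exact Rate Function for Momentum Langevin Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variants of Langevin dynamics are often ranked by the Donsker–Varadhan rate functions of their empirical measures. For reversible dynamics, this asymptotic criterion also controls the error at every finite time. We prove that the same is true for the underdamped, Hessian-free high-resolution and high-order Langevin dynamics, on any smooth potential with bounded Hessian. For bounded observables of the position and square-integrable initial densities, the Chernoff bound with the exact rate function holds at every time $t$, once the threshold is shifted by $\tau/t$ times the oscillation of the observable. The constant $\tau$ depends only on the parameters of the dynamics and the Hessian bound. It does not depend on the dimension or the mixing time, and no convexity or functional inequality is assumed. The bound also holds for the Metropolis-adjusted kinetic Langevin algorithm on any $C^1$ potential. For the non-reversible Langevin dynamics no such constant exists, even among two-dimensional Gaussian targets. The proof rests on a dimension-free approximate form of reflection positivity.

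## 1 Introduction

Many tasks in Bayesian inference and molecular simulation come down to computing averages under a distribution
$$\mu_\theta(d\theta)\propto e^{-U(\theta)}\,d\theta,\qquad \theta\in\mathbb R^d, \tag{1.1}$$
with $d$ large. The basic tool is the *overdamped Langevin dynamics* $d\theta_t=-\nabla U(\theta_t)dt+\sqrt2\,dW_t$, which is reversible. Its variants fit the framework of Ma, Chen and Fox [MCF15]. With constant coefficients, this framework reads
$$dz_t=-(\mathcal D+\mathcal Q)\nabla H(z_t)\,dt+\sqrt{2\mathcal D}\,dW_t. \tag{1.2}$$
Here $z$ consists of $\theta$ and auxiliary variables, and $H$ is $U$ plus half the squared norm of the auxiliary variables. The matrix $\mathcal D$ is positive semidefinite and $\mathcal Q$ is antisymmetric. The measure $\mu\propto e^{-H}$ is invariant. We study three families.

1. The *non-reversible Langevin dynamics* has no auxiliary variables:
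$$d\theta_t=-(\mathrm{Id}+\mathcal Q)\nabla U(\theta_t)\,dt+\sqrt2\,dW_t. \tag{1.3}$$

2. The *underdamped Langevin dynamics* ($\beta=0$) and the *Hessian-free high-resolution dynamics* [LZT22] ($\beta>0$) have one momentum and a friction $\gamma>0$:
$$\begin{aligned}d\theta_t&=(v_t-\beta\nabla U(\theta_t))\,dt+\sqrt{2\beta}\,dW_t,\\ dv_t&=-(\gamma v_t+\nabla U(\theta_t))\,dt+\sqrt{2\gamma}\,dB_t.\end{aligned} \tag{1.4}$$

3. The *high-order Langevin dynamics* has variables $x^0=\theta,x^1,\dots,x^k\in\mathbb R^d$ with $k\ge2$, and parameters $\alpha,\gamma_1,\dots,\gamma_{k-1}>0$:
$$\begin{aligned}dx^0_t&=x^1_t\,dt,\qquad dx^1_t=(-\nabla U(x^0_t)+\gamma_1x^2_t)\,dt,\\ dx^i_t&=(-\gamma_{i-1}x^{i-1}_t+\gamma_ix^{i+1}_t)\,dt,\qquad 2\le i<k,\\ dx^k_t&=(-\gamma_{k-1}x^{k-1}_t-\alpha x^k_t)\,dt+\sqrt{2\alpha}\,dW_t.\end{aligned} \tag{1.5}$$
The case $k=2$ is the third-order dynamics of [MMW+21].

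The output of a sampler is its empirical measure $\pi_t=\frac1t\int_0^t\delta_{z_r}dr$. Under suitable conditions, $\mathbb P(\pi_t\approx\nu)=e^{-tI(\nu)+o(t)}$, where $I$ is the Donsker–Varadhan rate function [DV75, FS20]. Rey-Bellet and Spiliopoulos [RS15] used $I$ to compare irreversible samplers with reversible ones. Yao, Ali, Tao and Zhu [YATZ25] extended this approach to the whole framework of [MCF15], including (1.4) and (1.5), and they interpret a larger rate function as faster convergence.

That interpretation depends on the size of the $o(t)$ term. If this term dominates until the sampler has mixed, or grows with $d$, then the rate function says little about a run of practical length. We ask when the rate function controls the error at finite times.

For reversible dynamics, such as the overdamped and mirror Langevin dynamics, it does so at all times. This follows from Wu's inequality [Wu00a]; see also [Lez01, CG08, GLWY09] and, for additive functionals of Stratonovich type, [BGR26]. For non-reversible dynamics, Wu's inequality involves only the symmetric part of the generator, so it misses any gain due to $\mathcal Q$. It is vacuous for position observables of the underdamped and high-order dynamics.

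Birrell and Rey-Bellet [BR19] obtained Bernstein inequalities for kinetic samplers through hypocoercivity. Their exponent is built from the worst-case convergence rate rather than from $I$, and it degenerates with the spectral gap. Estimates with the exact exponent are available for general chains through the principal eigenfunction of the tilted kernel [KM03, MA19], but their prefactors involve that eigenfunction. We know of no earlier bound for momentum samplers that has the exact exponent and is uniform in the dimension and the mixing time.

Our contributions are the following.

- **A finite-time bound with the exact rate function (Section 2).** Let $U$ be smooth with $\|\nabla^2U\|\le L$. For (1.4) and (1.5), every bounded $f=f(\theta)$, every initial law $h\mu$ with $h\in L^2(\mu)$, and all $t>0$ and $a\in\mathbb R$,
$$\mathbb P\Big(\pi_t(f)>a+\frac{\tau\operatorname{osc}f}{t}\Big)\le\|h\|_{L^2(\mu)}\exp\Big(-t\inf_{\nu(f)\ge a}I(\nu)\Big). \tag{1.6}$$
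The constant $\tau$ depends only on $L$ and the parameters of the dynamics. For the underdamped dynamics with $\gamma\ge\sqrt L$, one can take $\tau=144/\gamma$. The same bound holds for the Metropolis-adjusted kinetic Langevin algorithm on any $C^1$ potential, with $\tau$ depending only on the refreshment parameter.

- **Consequences for comparisons (Section 3).** For these dynamics, an inequality between position rate functions implies a finite-time inequality between exponential moment bounds. For the underdamped dynamics on convex targets with log-Sobolev constant $m$ and friction $\sqrt m$, the constant $\tau$ is of order $m^{-1/2}$ up to a logarithm, so the square-root acceleration is preserved. When the underdamped generator is invertible on centered functions, we obtain a Bernstein inequality with the exact asymptotic variance.

- **A counterexample (Section 3).** For (1.3) on a two-dimensional Gaussian, the rate function overstates the performance for a time proportional to the condition number.

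The main idea is as follows. For a reversible process, the Feynman–Kac operators $T_t$ are self-adjoint. Hence $\|T_t\|^2=\|T_{2t}\|$, and the norm is determined by its growth rate. Momentum samplers are self-adjoint only for the indefinite form $\langle g,Rg'\rangle$, where $R$ flips the momenta. This structure is well known and has been used for spectral asymptotics [HHS11] and variance orderings [AL21].

We show that the indefinite form has a dimension-free positive lower bound on nonnegative functions that have been evolved for a short time (Lemma 2.1). This is an approximate version of reflection positivity [OS73]. We derive it from Wang's Harnack inequality [Wan97], used only in the momentum variables, and from functional inequalities for the Gaussian law of those variables. For this reason the mixing of the position never enters.

Section 4 lists open questions. Notation is collected in Appendix A, the proofs are in Appendix B, and Appendix C contains auxiliary lemmas.

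## 2 Main Results

### 2.1 Preliminary

We consider a Markov process $z_t=(y_t,v_t)$ on a Euclidean space, where $y$ includes the position $\theta$ and $v\in\mathbb R^n$. It either has continuous paths or runs in discrete time. Its semigroup is $P_t$, and it has an invariant probability measure $\mu=\mu_y\otimes\mathcal N(0,\mathrm{Id}_n)$.

Norms and inner products are those of $L^2(\mu)$. We put $Rg(y,v)=g(y,-v)$ and call $g$ *even* if $Rg=g$. Functions of $\theta$ are even.

In discrete time, we use the empirical measure $\pi_t=\frac1{2t}\sum_{j=1}^t(\delta_{z_{j-1}}+\delta_{z_j})$. In both settings, the Feynman–Kac semigroup of $f\in L^\infty(\mu)$ is
$$T^f_tg(z)=\mathbb E_z\big[e^{t\pi_t(f)}g(z_t)\big].$$
In continuous time its generator is $\mathcal L+f$, where $\mathcal L$ generates $P_t$ on $L^2(\mu)$. In discrete time $T_t^f=(e^{f/2}P_1e^{f/2})^t$.

For a probability measure $\nu\ll\mu$, the Donsker–Varadhan functional is
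$$I(\nu)=\sup_u\nu(\phi_u),\qquad \phi_u=\begin{cases}-\mathcal Lu/u&\text{in continuous time},\\ \log(u/P_1u)&\text{in discrete time}.\end{cases} \tag{2.1}$$
The supremum runs over $u>0$ with $u,1/u\in L^\infty(\mu)$. In continuous time we also require $u\in\operatorname{dom}(\mathcal L)$ and $\mathcal Lu\in L^\infty(\mu)$.

As in [Wu00b], we set $I(\nu)=\infty$ if $\nu\not\ll\mu$. For the diffusions of Section 1, whose transition probabilities have densities, this is the usual rate function. We also define
$$\Lambda(f)=\sup_\nu\{\nu(f)-I(\nu)\},\qquad J(\rho)=\inf\{I(\nu):\nu\text{ has $\theta$-marginal }\rho\}.$$
Thus $J$ is the rate function of the position marginal $\pi_t^\theta$.

**Assumption 2.1 (Time reversal).** $P_t^*=RP_tR$ for all $t$.

**Assumption 2.2 (Harnack inequality in the momentum).** There are a time $s>0$ and a constant $\kappa>0$ such that
$$\big(P_sg(y,v)\big)^q\le P_s(g^q)(y,v')\,\exp\Big(\frac{q}{q-1}\,\kappa|v-v'|^2\Big) \tag{2.2}$$
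for all $y,v,v'$, all $q>1$ and all bounded measurable $g\ge0$.

### 2.2 Main Results

The key estimate concerns the untilted semigroup.

**Lemma 2.1 (Approximate reflection positivity).** *Suppose that Assumption 2.2 holds, and put $K=32\kappa+64\kappa^2$. Let $g\in L^2(\mu)$ be nonnegative and nonzero, and let $G=P_sg$. Then*
$$\langle G,RG\rangle\ge\|G\|^2\Big(\frac{\|G\|}{\|g\|}\Big)^K \tag{2.3}$$
*and*
$$\langle G,RG\rangle\ge\|G\|^2\Big(1-16\kappa\log\frac{\|g\|}{\|G\|}\Big). \tag{2.4}$$

See Appendix B.1 for the proof. The lemma leads to our main theorem.

**Theorem 2.2.** *Suppose that Assumptions 2.1 and 2.2 hold, and let*
$$\tau\ge4s(1+4\kappa)^2,\qquad \tau_0\ge2s(1+16\kappa).$$
*For every even $f\in L^\infty(\mu)$ and every time $t$,*
$$e^{t\Lambda(f)}\le\|T_t^f\|\le e^{t\Lambda(f)+\tau\operatorname{osc}f}. \tag{2.5}$$
*If $\tau_0\operatorname{osc}f\le1$, then (2.5) holds with $\tau_0$ in place of $\tau$. Moreover, $t^{-1}\log\mathbb E_\mu e^{t\pi_t(f)}\to\Lambda(f)$ as $t\to\infty$.*

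See Appendix B.2 for the proof. A reversible diffusion corresponds to $n=0$. Then (2.2) is Jensen's inequality, and letting $s\downarrow0$ recovers the classical identity $\|T_t^f\|=e^{t\Lambda(f)}$.

By duality, the theorem bounds the probability of an arbitrary event.

**Corollary 2.3.** *In the setting of Theorem 2.2, let $z_0\sim h\mu$ with $h\in L^2(\mu)$. Let $t>0$ and $\delta>\tau/t$. For an event $E$ of positive probability, put $\bar\rho=\mathbb E[\pi_t^\theta\mid E]$. Then*
$$\mathbb P(E)\le\|h\|\exp\Big(-t\inf\{J(\rho):d_{\rm TV}(\rho,\bar\rho)\le\delta\}\Big). \tag{2.6}$$
*In particular, (1.6) holds for every bounded measurable $f=f(\theta)$. For every weakly closed convex set $\mathcal C$ of probability measures on $\mathbb R^d$,*
$$\mathbb P(\pi_t^\theta\in\mathcal C)\le\|h\|\exp\Big(-t\inf\{J(\rho):d_{\rm TV}(\rho,\mathcal C)\le\delta\}\Big). \tag{2.7}$$

See Appendix B.3 for the proof. Suppose that the large deviation principle holds with rate function $I$; sufficient conditions are given in [FS20, YATZ25]. Then the exponent in (1.6) is the true one at each of its continuity points.

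If $E$ is the whole sample space, (2.6) becomes a statement about convergence in law. Within total variation distance $\delta$ of the time-averaged law of the position, the infimum of $J$ is at most $t^{-1}\log\|h\|$.

We now verify the assumptions for each variant. For the diffusions, we need the following condition.

**Assumption 2.3.** $U\in C^\infty(\mathbb R^d)$, $e^{-U}\in L^1(\mathbb R^d)$, and $\|\nabla^2U(\theta)\|_{\rm op}\le L$ for all $\theta$.

#### 2.2.1 Underdamped and Hessian-free high-resolution dynamics

**Theorem 2.4.** *Suppose that Assumption 2.3 holds, and put $\ell=\max\{\gamma,\sqrt L,\beta L\}$. Then Theorem 2.2 and Corollary 2.3 apply to (1.4), with $y=\theta$ and*
$$\tau=\frac{144\,\ell}{\gamma^2},\qquad\tau_0=\frac{42}{\gamma}.$$

See Appendix B.4 for the proof. The constant $\tau_0$ does not depend on $U$ at all.

**Remark 2.5.** A correction of order $1/\gamma$ is unavoidable. Take $d=1$, $\beta=0$, $\gamma=1$ and $U=\theta^2/2$. Let $f(\theta)$ be a small multiple of a nonzero centered bounded continuous function. Then $\Lambda(f)<\sup f$ by (B.8) below.

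For smooth compactly supported $g=g(\theta)$ we have $\langle g,\mathcal Lg\rangle=0$. Concentrating $g$ where $f>\Lambda(f)$ shows that $\|T_t^f\|>e^{t\Lambda(f)}$ for small $t$. After rescaling time and position, the best constant in (2.5) for friction $\gamma$ and $U=\gamma^2\theta^2/2$ is at least $c/\gamma$, with $c>0$ universal.

#### 2.2.2 High-order Langevin dynamics

Here $v=(x^1,x^3,\dots)$ collects the variables of odd index, and $y=(x^0,x^2,\dots)$ collects the others.

**Theorem 2.6.** *Suppose that Assumption 2.3 holds, and put*
$$\ell=\max\{\sqrt L,\alpha,\gamma_1,\dots,\gamma_{k-1}\},\qquad\Gamma=\alpha\prod_{i=1}^{k-1}\frac{\gamma_i^2}{\ell^2}.$$
*Then Theorem 2.2 and Corollary 2.3 apply to (1.5), with $\tau=C_k\ell/\Gamma^2$ and $\tau_0=C_k/\Gamma$. The constant $C_k$ depends only on $k$.*

See Appendix B.5 for the proof. For the third-order dynamics with $\alpha=\ell$, the quantity $\Gamma=\gamma_1^2/\alpha$ is the effective friction. The constants then have the same form as in Theorem 2.4.

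#### 2.2.3 Metropolis-adjusted kinetic Langevin algorithm

The theory also covers the algorithm of Horowitz [Hor91], known as generalized Hamiltonian Monte Carlo. Fix $\eta\in(0,1)$, and let $\Psi$ consist of a fixed number of leapfrog steps for $H=U(\theta)+|v|^2/2$. One iteration has three steps.

1. Replace $v$ by $\eta v+\sqrt{1-\eta^2}\,\xi$, with $\xi$ standard Gaussian.
2. Move from $z$ to $\Psi(z)$ with probability $\min\{1,e^{H(z)-H(\Psi(z))}\}$. Otherwise replace $v$ by $-v$.
3. Repeat step 1 with fresh noise.

**Theorem 2.7.** *Let $U\in C^1(\mathbb R^d)$ with $e^{-U}\in L^1(\mathbb R^d)$. For any step size and any number of leapfrog steps, Theorem 2.2 and Corollary 2.3 apply to this chain, with*
$$\tau=4\Big(\frac{1+\eta^2}{1-\eta^2}\Big)^2,\qquad\tau_0=\frac{16}{1-\eta^2}.$$

See Appendix B.6 for the proof.

## 3 Comparisons

We first turn the criterion of [YATZ25] into a finite-time criterion. Put $\mathcal M(t,f)=\|T_t^{f/t}\|$. This quantity controls the exponential moment of the estimator, since $\mathbb E_{h\mu}e^{\pi_t(f)}\le\|h\|\,\mathcal M(t,f)$.

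**Corollary 3.1.** *Consider two continuous-time dynamics with the same position marginal $\mu_\theta$, each satisfying Assumptions 2.1 and 2.2. Their state spaces may differ, and either may be reversible. Let $c>0$. If $J_1\ge cJ_2$, then*
$$\mathcal M_1(t,f)\le e^{\tau_1\operatorname{osc}f/t}\,\mathcal M_2(ct,f) \tag{3.1}$$
*for all $t>0$ and all bounded $f=f(\theta)$. The converse holds if $J_2$ is lower semicontinuous in total variation.*

See Appendix B.7 for the proof.

The underdamped dynamics accelerates convex problems when the friction is small [CLW23]. For $\gamma=\sqrt m\le\sqrt L$, Theorem 2.4 gives $\tau$ of order $\sqrt L/m$, which can far exceed the accelerated time $m^{-1/2}$. The hypercontractivity theorem of Li and Lu [LL26] reduces this loss to a logarithm.

**Proposition 3.2.** *Suppose that Assumption 2.3 holds, that $U$ is convex, and that $\mu_\theta$ satisfies a log-Sobolev inequality with constant $m$. For the underdamped dynamics with $\gamma=\sqrt m$, the bounds (2.5)–(2.7) and (1.6) hold with*
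$$\tau=\frac{C}{\sqrt m}\log\Big(2+\frac Lm\Big),$$
*where $C$ is universal.*

See Appendix B.8 for the proof.

The rate function is rarely explicit, but it can be bounded in terms of the asymptotic variance.

**Proposition 3.3.** *Consider the underdamped dynamics under Assumption 2.3. Suppose that $\mathcal L$ is invertible on the centered functions in $L^2(\mu)$, with $\|\mathcal L^{-1}\|\le t_*$. Let $f=f(\theta)$ satisfy $\mu(f)=0$ and $\operatorname{osc}f\le1$, and let $\sigma^2=-2\langle f,\mathcal L^{-1}f\rangle$ be its asymptotic variance. Then, for every probability density $h\in L^2(\mu)$ and all $a,t>0$,*
$$\mathbb P_{h\mu}\Big(\pi_t(f)>a+\frac{42}{\gamma t}\Big)\le\|h\|\exp\Big(-\frac{ta^2}{2\sigma^2+2(t_*+42/\gamma)a}\Big).$$

See Appendix B.9 for the proof. For convex $U$ with Poincaré constant $m$ and $\gamma=\sqrt m$, one has $t_*=O(m^{-1/2})$ under the conditions of [CLW23]. In [BR19], the place of $\sigma^2$ is taken by a multiple of $\operatorname{Var}_\mu(f)$ divided by the hypocoercive rate. That quantity can be arbitrarily larger than $\sigma^2$.

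Finally, no analogue of Theorem 2.4 holds for the non-reversible Langevin dynamics.

**Proposition 3.4.** *Consider (1.3) in dimension two, with*
$$U(\theta)=\tfrac12(\varepsilon^2\theta_1^2+\theta_2^2),\qquad\mathcal Q=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad0<\varepsilon\le1.$$
*There is a bounded function $f$ of $\theta_2$, independent of $\varepsilon$, such that*
$$\log\mathbb E_\mu e^{t\pi_t(f)}\ge t\Lambda(f)+\frac t5-2\qquad\text{for }0<t\le\frac1{10\varepsilon^2}.$$

See Appendix B.10 for the proof. Thus (2.5) would require $\tau$ of order at least $\varepsilon^{-2}$, although $L=\|\mathcal Q\|=1$.

The same process is also (1.4) with $d=1$, $\beta=\gamma=1$ and $v=\theta_2$. The example therefore shows that the evenness of $f$ cannot be dropped from Theorem 2.2.

## 4 Concluding Remarks

We have determined which of the dynamics compared in [YATZ25] have rate functions that control finite runs uniformly in the target, for bounded position observables. The overdamped and mirror dynamics do, by reversibility. The underdamped, Hessian-free high-resolution and high-order dynamics do on smooth potentials with bounded Hessian, up to a correction independent of dimension and mixing. The non-reversible dynamics does not.

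Three questions remain open. We do not know whether the quadratic dependence of $\tau$ on $1/\gamma$ in Theorem 2.4 is necessary for large tilts. We have not treated unbounded observables. Unadjusted discretizations generally violate Assumption 2.1 and would need a different argument.

## Appendix A. Notations

- $\nu(f)=\int f\,d\nu$, and $\operatorname{osc}f=\sup f-\inf f$. Suprema and infima of functions are essential with respect to $\mu$.
- $\|\cdot\|$ is the norm of $L^2(\mu)$ or the corresponding operator norm. The norm of $L^p(\mu)$ is $\|\cdot\|_p$.
- $\mathrm{KL}$ is relative entropy, and $W_2$ is the quadratic Wasserstein distance.
- $d_{\rm TV}(\rho,\rho')=\sup_A|\rho(A)-\rho'(A)|$.
- $\mathcal N$ is the standard Gaussian measure.
- A measure $\rho$ satisfies a log-Sobolev inequality with constant $m$ if $\mathrm{KL}(\rho'|\rho)\le\frac1{2m}\int|\nabla\log\frac{d\rho'}{d\rho}|^2d\rho'$ for all $\rho'\ll\rho$.

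## Appendix B. Technical Proofs

### B.1 Proof of Lemma 2.1

Both inequalities are stable under $L^2$ limits. We may therefore assume that $g$ lies everywhere between two positive constants. Put
$$a=\log\frac{\|g\|}{\|G\|},\qquad\Theta=\log\frac{P_s(g^2)}{G^2},\qquad\nu=\frac{G^2}{\|G\|^2}\,\mu.$$
The function $\Theta$ is nonnegative and bounded. Jensen's inequality and the invariance of $\mu$ give
$$\nu(\Theta)\le\log\nu(e^\Theta)=2a. \tag{B.1}$$

**Step 1: pointwise estimates.** For fixed $z$, consider the function
$$\psi_z(r)=\log P_s(g^r)(z)-r\log G(z).$$
It is convex, with $\psi_z(1)=0$ and $\psi_z(2)=\Theta(z)$. Hence $\psi_z(r)\le(r-1)\Theta(z)$ for $1\le r\le2$, and $\psi_z(r)\ge(r-1)\Theta(z)$ for $0<r\le1$.

Let $z,z'$ have the same $y$-component, and put $q=1+\epsilon$. Applying (2.2) to $g$ and using the upper bound on $\psi_{z'}(q)$ gives
$$\log G(z)-\log G(z')\le\epsilon\,\Theta(z')+\frac\kappa\epsilon|z-z'|^2,\qquad0<\epsilon\le1. \tag{B.2}$$
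Applying (2.2) to $g^{1/q}$ and using the lower bound on $\psi_z(1/q)$ gives
$$\log G(z)-\log G(z')\le\epsilon\,\Theta(z)+\Big(1+\frac1\epsilon\Big)\kappa|z-z'|^2,\qquad\epsilon>0. \tag{B.3}$$

Taking $\epsilon=|z-z'|\le1$ in (B.2) shows that $\log G$ is Lipschitz in $v$. At a point $z'$ of differentiability in $v$, take $\epsilon=c|z-z'|$ and let $z\to z'$. This gives $|\nabla_v\log G|\le c\Theta+\kappa/c$ for every $c>0$, so $|\nabla_v\log G|^2\le4\kappa\Theta$. By (B.1),
$$\int|\nabla_v\log G|^2\,d\nu\le8\kappa a. \tag{B.4}$$

**Step 2: proof of (2.3).** Write $\nu(dy\,dv)=\nu_y(dy)\,\nu(dv|y)$, and let $\bar\nu=\nu_y\otimes\mathcal N$. Lemma C.1 and (B.4) give
$$\int W_2^2\big(\nu(\cdot|y),\mathcal N\big)\,\nu_y(dy)\le4\int|\nabla_v\log G|^2\,d\nu\le32\kappa a.$$
For each $y$, integrate (B.3) against an optimal coupling of $\nu(\cdot|y)$ and $\mathcal N$. Then integrate over $y$. With $\epsilon=4\kappa$, we obtain
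$$\nu(\log G)-\bar\nu(\log G)\le8\kappa a+\Big(1+\frac1{4\kappa}\Big)32\kappa^2a=\frac K2a.$$

The measure $\bar\nu$ is invariant under the flip. It also satisfies
$$\mathrm{KL}(\bar\nu|\mu)\le\mathrm{KL}(\nu|\mu)=2\nu(\log G)-\log\|G\|^2.$$
The Gibbs variational inequality now gives
$$\log\langle G,RG\rangle\ge2\bar\nu(\log G)-\mathrm{KL}(\bar\nu|\mu)\ge\log\|G\|^2-Ka.$$

**Step 3: proof of (2.4).** Let $G_{\rm odd}=(G-RG)/2$. The Gaussian Poincaré inequality in $v$ and (B.4) give
$$\|G\|^2-\langle G,RG\rangle=2\|G_{\rm odd}\|^2\le2\|\nabla_vG\|^2\le16\kappa a\|G\|^2.\qquad\square$$

### B.2 Proof of Theorem 2.2

For bounded $f$, define the growth rate
$$\omega(f)=\lim_{t\to\infty}\frac1t\log\|T_t^f\|=\inf_{t>0}\frac1t\log\|T_t^f\|.$$
It lies in $[\inf f,\sup f]$. Assumption 2.1 implies
$$(T_t^f)^*=R\,T_t^{Rf}R. \tag{B.5}$$
Steps 2 and 3 prove the upper bounds with $\omega$ in place of $\Lambda$. Steps 1 and 4 show that $\omega=\Lambda$ on even functions.

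**Step 1: a lower bound.** We show, for every bounded $f$ and without using either assumption, that
$$\Lambda(f)\le\lambda_*:=\liminf_{t\to\infty}\frac1t\log\mu(T_t^f1)\le\omega(f). \tag{B.6}$$
The second inequality is clear. For the first, fix $\nu$ with $I(\nu)<\infty$.

In continuous time, $u_t=\int_t^{t+1}T_r^f1\,dr$ is admissible in (2.1) and satisfies $\partial_tu_t=(\mathcal L+f)u_t$. Hence $\frac d{dt}\nu(\log u_t)\ge\nu(f)-I(\nu)$. In discrete time, the increments of $\nu(\log u_t)$ obey the same bound with $u_t=(e^fP_1)^t1$.

In both cases $|\log u_t-\log T_t^f1|\le\|f\|_\infty$. Thus $F_t=t^{-1}\log T_t^f1$ satisfies
$$\liminf_{t\to\infty}\nu(F_t)\ge\nu(f)-I(\nu).$$
Along a sequence of times realizing $\lambda_*$, Markov's inequality gives $\mu(F_t>\lambda_*+\epsilon)\to0$ for each $\epsilon>0$. The same holds under $\nu$, because $\nu\ll\mu$. Since $|F_t|\le\|f\|_\infty$, we conclude that $\nu(f)-I(\nu)\le\lambda_*$.

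**Step 2: the reflection argument.** Let $f$ be even and let $\lambda>\omega(f)$. Put
$$S_t=e^{-\lambda t}T_t^f,\qquad\Phi=\sup_t\|S_t\|,\qquad M_+=(\sup f-\lambda)_+,\qquad M_-=\lambda-\inf f.$$
Then $1\le\Phi<\infty$, and $e^{-tM_-}P_t\le S_t\le e^{tM_+}P_t$ on nonnegative functions.

Take $g_0\ge0$ with $\|g_0\|=1$ and a time $t\ge0$. Set $g=S_tg_0$ and $G=P_sg$. By (B.5),
$$\begin{aligned}\langle G,RG\rangle=\langle Rg,P_{2s}g\rangle&\le e^{2sM_-}\langle Rg,S_{2s}g\rangle\\&=e^{2sM_-}\langle Rg_0,S_{2t+2s}g_0\rangle\le e^{2sM_-}\Phi.\end{aligned} \tag{B.7}$$
Since $\|g\|\le\Phi$, inequality (2.3) gives $\|G\|^{K+2}\le e^{2sM_-}\Phi^{K+1}$.

We also have $\|S_{t+s}g_0\|\le e^{sM_+}\|G\|$. The norm of a positive operator can be computed on nonnegative functions, so
$$\|S_r\|^{K+2}\le e^{(K+2)sM_++2sM_-}\,\Phi^{K+1}\qquad\text{for }r\ge s.$$
This also holds for $r<s$, where $\|S_r\|\le e^{sM_+}$. Taking the supremum over $r$ and dividing by $\Phi^{K+1}$ gives
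$$\Phi\le e^{(K+2)s(M_++M_-)}.$$

As $\lambda\downarrow\omega(f)$, we have $M_++M_-\to\operatorname{osc}f$. Therefore
$$\|T_t^f\|\le e^{t\omega(f)+(K+2)s\operatorname{osc}f},$$
and $(K+2)s\le\tau$. This step used only Assumption 2.1 and (2.3).

**Step 3: small tilts.** Suppose that $\tau_0\operatorname{osc}f\le1$, so that $16\kappa sM_+\le\frac12$. We claim that
$$\Phi\le e^{2s(M_++M_-)+32\kappa sM_+}.$$
This is clear if $\Phi\le e^{sM_+}$. Otherwise, choose a sequence of pairs $(t,g_0)$ with $\|S_{t+s}g_0\|\to\Phi$. Along this sequence,
$$\liminf\|G\|\ge e^{-sM_+}\Phi,\qquad\limsup\log\frac{\|g\|}{\|G\|}\le sM_+.$$
Combining (2.4) with (B.7) gives
$$(1-16\kappa sM_+)\,e^{-2sM_+}\Phi^2\le e^{2sM_-}\Phi.$$
The claim follows from $(1-x)^{-1}\le e^{2x}$ on $[0,\frac12]$. Letting $\lambda\downarrow\omega(f)$ gives $\|T_t^f\|\le e^{t\omega(f)+\tau_0\operatorname{osc}f}$.

**Step 4: $\omega\le\Lambda$ on even functions.** Put $\omega_t(f)=t^{-1}\log\|T_t^f\|$. It is the supremum of
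$$t^{-1}\log\mathbb E_\mu\big[g_1(z_0)\,e^{t\pi_t(f)}g_2(z_t)\big]$$
over bounded nonnegative unit vectors $g_1,g_2$. By the Gibbs variational formula, each such expression is a supremum of maps $f\mapsto\mathbb E_{\mathbb Q}\pi_t(f)-\text{const}$, with $\mathbb Q\ll\mathbb P_\mu$. Since $\mathbb E_{\mathbb Q}\pi_t\ll\mu$, the functional $\omega_t$ is convex and weak-$*$ lower semicontinuous on $L^\infty(\mu)$.

By Step 2, $\omega_t\to\omega$ uniformly on bounded sets of even functions. On the even functions, the sublevel sets of $\omega$ are therefore convex and meet each closed ball in a weak-$*$ closed set. By the Krein–Šmulian theorem, they are weak-$*$ closed.

The functional $\omega$ is increasing and satisfies $\omega(f+c)=\omega(f)+c$, so its conjugate is finite only at probability densities. The Fenchel–Moreau theorem gives, for even $f$,
$$\omega(f)=\sup_\nu\{\nu(f)-\omega^*(\nu)\},\qquad\omega^*(\nu)=\sup_{f'\text{ even}}\{\nu(f')-\omega(f')\}.$$
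Here $\nu$ runs over flip-invariant probability measures with $\nu\ll\mu$. It remains to show that $\omega^*(\nu)\ge I(\nu)$ for such $\nu$.

Let $\phi=\phi_u$ be as in (2.1). In continuous time $T_t^\phi u=u$, and in discrete time $e^\phi P_1u=u$. In both cases $A=\sup_t\|T_t^\phi1\|_\infty$ is finite.

Put $f'=(\phi+R\phi)/2$. The Cauchy–Schwarz inequality on path space and (B.5) give
$$\begin{aligned}\langle g_1,T_t^{f'}g_2\rangle^2&\le\langle g_1^2,T_t^\phi1\rangle\,\langle1,T_t^{R\phi}g_2^2\rangle\\&=\langle g_1^2,T_t^\phi1\rangle\,\langle RT_t^\phi1,g_2^2\rangle\le A^2.\end{aligned}$$
Hence $\omega(f')\le0$, and so $\omega^*(\nu)\ge\nu(f')=\nu(\phi)$. Taking the supremum over $u$ gives $\omega^*(\nu)\ge I(\nu)$.

Together with (B.6), this shows that $\omega(f)=\Lambda(f)$ and that $t^{-1}\log\mu(T_t^f1)$ converges to this value. The lower bound in (2.5) follows because $\omega$ is an infimum. $\square$

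### B.3 Proof of Corollary 2.3

Note that $\bar\rho\ll\mu_\theta$. For bounded $f=f(\theta)$, Jensen's inequality and (2.5) give
$$\mathbb P(E)\,e^{t\bar\rho(f)}\le\langle h,T_t^f1\rangle\le\|h\|\,e^{t\Lambda(f)+\tau\operatorname{osc}f}.$$
This use of the conditional mean goes back to Csiszár [Csi84].

Identify signed measures with their densities in $L^1(\mu_\theta)$, and define the proper convex function
$$F(\rho)=\inf\{J(\rho+w):\ w(1)=0,\ \|w\|_1\le2\tau/t\},$$
where $J=\infty$ outside the probability measures. Its conjugate is $F^*(f)=\Lambda(f)+\frac\tau t\operatorname{osc}f$. Optimizing over $f$ therefore gives $\mathbb P(E)\le\|h\|e^{-tF^{**}(\bar\rho)}$.

The biconjugate $F^{**}$ is the lower semicontinuous envelope of $F$. Since $\delta>\tau/t$, its value at $\bar\rho$ is at least the infimum in (2.6). This proves (2.6).

If $E$ is the event in (1.6), then $\bar\rho(f)>a+\tau\operatorname{osc}f/t$. For $\delta$ close enough to $\tau/t$, every $\rho\ll\mu_\theta$ within distance $\delta$ of $\bar\rho$ satisfies $\rho(f)\ge a$. This proves (1.6).

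If $E=\{\pi_t^\theta\in\mathcal C\}$, then $\bar\rho\in\mathcal C$ by the Hahn–Banach theorem. This proves (2.7). $\square$

### B.4 Proof of Theorem 2.4

The drift of (1.2) is Lipschitz, and the time reversal of its stationary solution solves (1.2) with $-\mathcal Q$ in place of $\mathcal Q$ [HP86]. The flip preserves $H$ and $\mathcal D$. It changes the sign of $\mathcal Q$, because $\mathcal Q$ only couples $y$ with $v$. So Assumption 2.1 holds.

For Assumption 2.2 we use a coupling of the type in [GW12]. Let $s=1/\ell$, $e=v-v'$ and $\varphi(t)=t(1-t/s)^2$. Let $(\theta_t,v_t)$ start from $(\theta,v')$, and put
$$\tilde\theta_t=\theta_t+\varphi(t)e,\qquad\tilde v_t=v_t+\varphi'(t)e,\qquad\Delta_t=\nabla U(\tilde\theta_t)-\nabla U(\theta_t).$$
The shifted process starts from $(\theta,v)$ and meets the original one at time $s$. It solves (1.4) with drifts
$$u^1_t=\sqrt{\beta/2}\,\Delta_t,\qquad u^2_t=\frac{(\varphi''+\gamma\varphi')e+\Delta_t}{\sqrt{2\gamma}}$$
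added to $W$ and $B$, respectively.

Direct integration gives
$$\int_0^s(\varphi''+\gamma\varphi')^2dt=\frac4s-\gamma+\frac{2\gamma^2s}{15}\le\frac4s,\qquad\int_0^s|\Delta_t|^2dt\le\frac{L^2s^3}{105}|e|^2.$$
Each of $\gamma s$, $Ls^2$ and $\beta Ls$ is at most $1$. Hence
$$\frac12\int_0^s\big(|u^1_t|^2+|u^2_t|^2\big)dt\le\Big(\frac1{420}+\frac{2.1^2}{4\gamma s}\Big)|e|^2\le\frac5{4\gamma s}|e|^2.$$
By Lemma C.2, Assumption 2.2 holds with $\kappa=5/(4\gamma s)$. Then $4s(1+4\kappa)^2\le144\ell/\gamma^2$ and $2s(1+16\kappa)\le42/\gamma$. $\square$

### B.5 Proof of Theorem 2.6

The matrix $\mathcal Q$ couples only neighboring variables, so Assumption 2.1 holds as in Appendix B.4.

A deterministic shift would now require bounds on higher derivatives of $U$. We instead steer in dyadic stages, using the natural scaling of such chains [DM10]. Below, $C$ and $c$ are positive constants that depend only on $k$.

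Let $\tilde x$ solve (1.5) with a drift $u$ added to $W$. Suppose that $\tilde x$ and $x$ initially differ by $v-v'$ in the odd variables and agree in the others. Put
$$b_0=b_1=1,\qquad b_i=\gamma_1\cdots\gamma_{i-1},\qquad\xi_i=b_i(\tilde x^i-x^i),\qquad w=b_k\sqrt{2\alpha}\,u.$$
The noise cancels in the difference, and we get
$$\dot\xi_i=\xi_{i+1}+E_i\quad(i<k),\qquad\dot\xi_k=w+E_k.$$
Here $E_0=0$, and $|E_i|\le\ell^2|\xi_{i-1}|+\ell|\xi_i|$ for $i\ge1$.

Let $s=c/\ell$ with $c\le1$, and divide $[0,s)$ into consecutive stages of lengths $s/2,s/4,\dots$. On a stage $[t_0,t_0+\delta]$, put $\zeta_i(r)=\delta^{i-k}\xi_i(t_0+\delta r)$ for $0\le r\le1$. Then
$$\zeta_i'=\zeta_{i+1}+\tilde E_i\quad(i<k),\qquad\zeta_k'=\delta w+\tilde E_k,\qquad|\tilde E|\le2\ell\delta|\zeta|.$$

Let $p$ be the $\mathbb R^d$-valued polynomial of degree at most $2k+1$ with $p^{(i)}(0)=\zeta_i(0)$ and $p^{(i)}(1)=0$ for $0\le i\le k$. On this stage, choose $\delta w=p^{(k+1)}$. This control is adapted and satisfies $|\delta w|\le C|\zeta(0)|$. It would give $\zeta(1)=0$ if $\tilde E$ vanished. Gronwall's inequality therefore gives
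$$\sup_r|\zeta(r)|\le C|\zeta(0)|,\qquad|\zeta(1)|\le C\ell\delta|\zeta(0)|,\qquad\int_{t_0}^{t_0+\delta}|w|^2dt\le\frac C\delta|\zeta(0)|^2.$$

Rescaling for the next stage multiplies $|\zeta|$ by at most $2^k$. If $c$ is small enough, $|\zeta(0)|$ is thus at least halved from each stage to the next. It follows that $\xi(t)\to0$ as $t\uparrow s$, and that the energy bounds of the stages decay geometrically.

In the first stage, $\xi_0(0)=0$ and $\delta\gamma_i\le1$ for all $i$. Hence
$$|\zeta(0)|\le b_k\prod_{i=1}^{k-1}(\delta\gamma_i)^{-1}\,|v-v'|,\qquad\delta=s/2.$$
Summing over the stages gives, almost surely,
$$\frac12\int_0^s|u_t|^2dt\le\frac{C\ell}\Gamma|v-v'|^2.$$
By Lemma C.2, Assumption 2.2 holds with $\kappa=C\ell/\Gamma$. Since $\Gamma\le\ell$, the stated values of $\tau$ and $\tau_0$ follow. $\square$

### B.6 Proof of Theorem 2.7

Let $O$ be the kernel of step 1. It is self-adjoint and commutes with $R$.

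The map $\Psi$ followed by the flip is a volume-preserving involution. The Metropolis kernel $M$ with this proposal is self-adjoint, and step 2 has kernel $MR$. Thus $P_1=OMRO$ and $P_1^*=ORMO=RP_1R$.

Hölder's inequality for the Gaussian likelihood ratio shows that $O$ satisfies (2.2) with $\kappa=\eta^2/(2(1-\eta^2))$. Apply this to the function $MROg$. Since $(MROg)^q\le MRO(g^q)$ by Jensen's inequality, $P_1$ satisfies (2.2) with the same $\kappa$.

Finally, take $s=1$ and note that $1+4\kappa=(1+\eta^2)/(1-\eta^2)$ and $2(1+16\kappa)\le16/(1-\eta^2)$. $\square$

### B.7 Proof of Corollary 3.1

If $J_1\ge cJ_2$, then
$$t\Lambda_1(f/t)=\sup_\rho\{\rho(f)-tJ_1(\rho)\}\le ct\,\Lambda_2\big(f/(ct)\big).$$
Apply the upper bound in (2.5) to the first dynamics and the lower bound to the second. This gives (3.1).

Conversely, replace $f$ by $tf$ in (3.1) and let $t\to\infty$. This gives $\Lambda_1(f)\le c\Lambda_2(f/c)$. Taking conjugates, we get $J_1\ge J_1^{**}\ge cJ_2^{**}=cJ_2$. $\square$

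### B.8 Proof of Proposition 3.2

By Appendix B.4, inequality (2.3) holds with $s\le m^{-1/2}$ and $K\le C(1+L/m)$. By iterating Lemma C.3, there is a time $t_0=C/\sqrt m$ such that $P_{t_0}$ is a contraction from $L^p$ to $L^{2p-1}$ for every $p>1$. Let $N=\lceil\log_2(2K+2)\rceil$ and $\epsilon=2^{-N}$.

Take $g\ge0$ with $\|g\|=1$. Put $b=\mu(g)\le1$, $g'=P_{Nt_0}g$ and $G=P_sg'$. Hypercontractivity and interpolation between $L^1$ and $L^2$ give
$$b\le\|G\|\le\|g'\|\le\|g\|_{1+\epsilon}\le b^{(1-\epsilon)/(1+\epsilon)}\le b^{1-2\epsilon}.$$
Apply (2.3) to $g'$. Since $2\epsilon K\le1-2\epsilon$, we get
$$\langle G,RG\rangle\ge\|G\|^2b^{2\epsilon K}\ge\|G\|^2b^{1-2\epsilon}\ge\|G\|^3.$$

So (2.3) holds at time $s+Nt_0$ with exponent $1$. Step 2 of Appendix B.2 now gives (2.5) with $\tau=3(s+Nt_0)$. The other bounds follow as in Appendix B.3. $\square$

### B.9 Proof of Proposition 3.3

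Let $\mathcal G=-\mathcal L^{-1}$ on centered functions, and let $u=\mathcal Gf$. We may assume that $f\ne0$.

We first bound $\|u\|$ in terms of $\sigma$. The space $C_c^\infty$ is a core for $\mathcal L$ [HN05, Chapter 5], and on this core $\langle g,-\mathcal Lg\rangle=\gamma\|\nabla_vg\|^2\ge\gamma\|g_{\rm odd}\|^2$. Hence $\|u_{\rm odd}\|^2\le\sigma^2/(2\gamma)$.

Since $\mathcal G^*=R\mathcal GR$, the compression of $\mathcal G$ to the even centered functions is self-adjoint. It is nonnegative, has norm at most $t_*$, and maps $f$ to $u_{\rm even}$. So $\|u_{\rm even}\|^2\le t_*\sigma^2/2$. With $b=t_*+42/\gamma$, we conclude that
$$\|\mathcal G^*f\|^2=\|\mathcal Gf\|^2\le b\sigma^2/2.$$
In particular, $\sigma>0$.

Next we perturb the eigenvalue zero, as in [Lez01]. Let $0<\lambda<1/b$ and $\omega=\Lambda(\lambda f)$. By Theorem 2.2, $\omega$ is the growth bound of a positive semigroup on $L^2$. It therefore belongs to the spectrum of the generator $\mathcal L+\lambda f$ [EN00, Section VI.1].

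Let $B$ be the compression of multiplication by $\lambda f-\omega$ to the centered functions. Then $\|B\|\le\lambda$, and $-\mathcal L-B$ has inverse $\mathcal G+\mathcal GB(1-\mathcal GB)^{-1}\mathcal G$ on that subspace. As $\omega-\mathcal L-\lambda f$ is not invertible, its Schur complement on the constants vanishes. Thus
$$\Lambda(\lambda f)=\lambda^2\langle f,(-\mathcal L-B)^{-1}f\rangle\le\frac{\lambda^2\sigma^2}2\Big(1+\frac{b\lambda}{1-t_*\lambda}\Big)\le\frac{\lambda^2\sigma^2}{2(1-b\lambda)}. \tag{B.8}$$

Since $42\lambda/\gamma\le1$, the bound (2.5) applies to $\lambda f$ with $\tau_0=42/\gamma$. Markov's inequality with $\lambda=a/(\sigma^2+ba)$ gives the result. $\square$

### B.10 Proof of Proposition 3.4

The dynamics is
$$d\theta_1=(-\varepsilon^2\theta_1+\theta_2)\,dt+\sqrt2\,dW_1,\qquad d\theta_2=(-\varepsilon^2\theta_1-\theta_2)\,dt+\sqrt2\,dW_2.$$
For $A>0$, let $f=\max\{-A,\min\{\theta_2,A\}\}$ and $V=\max\{-A-\theta_2,0\}$. Then $f\le\theta_2+V$. Fix $A$ so large that
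$$\int f(x+2)\,\mathcal N(dx)\ge1.96,\qquad\tfrac1{12}\log\mathcal N(e^{12V})\le0.1.$$

**Long times.** Subtracting the two equations gives
$$\int_0^t\theta_2\,dr=\tfrac12\big[\theta_1-\theta_2\big]_0^t-\frac{W_1(t)-W_2(t)}{\sqrt2}.$$
Under $\mathbb P_\mu$, this is a centered Gaussian variable whose variance is $t+o(t)$ for fixed $\varepsilon$.

The symmetric part of the generator has Dirichlet form $\|\nabla g\|^2$. Wu's inequality [Wu00a] states that, for bounded $F$,
$$\|T_t^F\|\le\exp\Big(t\sup_{\|g\|=1}\{\mu(Fg^2)-\|\nabla g\|^2\}\Big).$$
For $F=F(\theta_2)$, the Gaussian log-Sobolev inequality in $\theta_2$ bounds the supremum by $\frac12\log\mathcal N(e^{2F})$. By monotone convergence,
$$t^{-1}\log\mathbb E_\mu e^{6t\pi_t(V)}\le\tfrac12\log\mathcal N(e^{12V}).$$
Now use (B.6) and Hölder's inequality with exponents $6/5$ and $6$. We obtain $\Lambda(f)\le0.6+0.1=0.7$.

**Finite times.** Shift the stationary path on $[0,t]$ by the deterministic path $r\mapsto(2r-t,2)$. This adds the drift $\big(\varepsilon^2(2r-t),\,2+\varepsilon^2(2r-t)\big)$. Including the shift of the initial law, the relative entropy of the shifted law with respect to $\mathbb P_\mu$ is
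$$2+\frac{\varepsilon^2t^2}2+t+\frac{\varepsilon^4t^3}6.$$
For $\varepsilon^2t\le1/10$, this is at most $2+1.06\,t$. The Gibbs variational inequality gives
$$\log\mathbb E_\mu e^{t\pi_t(f)}\ge1.96\,t-2-1.06\,t\ge t\Lambda(f)+\frac t5-2.\qquad\square$$

## Appendix C. Additional Technical Lemmas

The first lemma combines the Gaussian inequalities of Talagrand and Gross; see [BGL14].

**Lemma C.1.** *If $\rho=h\mathcal N$ is a probability measure on $\mathbb R^n$ with $h$ positive and locally Lipschitz, then*
$$W_2^2(\rho,\mathcal N)\le2\,\mathrm{KL}(\rho|\mathcal N)\le\int|\nabla\log h|^2\,d\rho.$$

The second lemma is the method of coupling by change of measure [ATW06].

**Lemma C.2.** *Let $z_t$ solve (1.2), with Lipschitz drift, starting from $z'$. Let $u$ be progressively measurable with $\frac12\int_0^s|u_t|^2dt\le c$ almost surely. Let $\tilde z_t$ start from $z$ and solve (1.2) with $dW_t$ replaced by $dW_t+u_t\,dt$. If $\tilde z_s=z_s$ almost surely, then for all bounded $g\ge0$ and all $q>1$,*
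$$(P_sg(z))^q\le P_s(g^q)(z')\,e^{qc/(q-1)}.$$

*Proof.* Put $\mathcal E=\exp(-\int_0^su\cdot dW-\frac12\int_0^s|u|^2dt)$ and $q'=q/(q-1)$. Girsanov's theorem gives $P_sg(z)=\mathbb E[\mathcal E\,g(z_s)]$. The bound on $u$ gives $\mathbb E\,\mathcal E^{q'}\le e^{q'(q'-1)c}$. Hölder's inequality completes the proof. $\square$

The last lemma is used only for Proposition 3.2. It is stated in [LL26] for $P_t^*=RP_tR$, which has the same norms as $P_t$.

**Lemma C.3 (Theorem 5.2 in [LL26], with friction $\sqrt m$).** *Let $U\in C^\infty(\mathbb R^d)$ be convex, with $|\nabla^2U|\le C_U(1+|\nabla U|)$ for some $C_U$. Suppose that $\mu_\theta$ satisfies a log-Sobolev inequality with constant $m$. There are universal constants $c_1>0$ and $c_2>1$ such that the underdamped semigroup with $\gamma=\sqrt m$ satisfies*
$$\|P_{c_1/\sqrt m}\,g\|_{1+c_2(p-1)}\le\|g\|_p\qquad\text{for all }p>1\text{ and }g\in L^p(\mu).$$
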